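# Non-Linearity and the Rank of Beliefs in POMDP-based Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning under uncertainty is hard largely because a belief can store a great deal about the past. We show that the Statistical-distance-based Non-linearity Measure (SNM) limits how much it can store. Suppose a Partially Observable Markov Decision Process (POMDP) has SNM $\Psi<1$ with respect to an observable, noise-controllable linear-Gaussian model. Then, under every policy, the posteriors of any finite family of priors approach a history-dependent linear space of bounded dimension, exponentially fast in expectation. The true model need not be smooth, and its filter need not forget. If the linearized motion noise is non-degenerate, the linearized sensor measures the full state accurately enough, and $1/(1-\Psi)$ is not an integer, then the worst-case dimension is exactly $\lfloor 1/(1-\Psi)\rfloor$. In the limit of accurate sensing, forgetting of the prior therefore has the sharp threshold $\Psi=1/2$. For a fixed linear model as above and any fixed $\Psi<1$, models described by finitely many cells can be planned for in quasi-polynomial time. The order of the worst-case exponent is optimal under the Exponential Time Hypothesis. The proofs use a total variation measure whose long-run value, in every finite POMDP, is exactly the reciprocal of the limiting dimension.

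## I. Introduction

A robot with imperfect actuators and sensors has to choose its actions from a belief, that is, a distribution over its possible states. POMDPs describe this problem faithfully, but solving them is PSPACE-hard [2]. Linear-Gaussian models are far better behaved. Under the usual rank conditions their filters forget the prior, so recent actions and observations nearly determine the belief.

Real robots collide with obstacles and receive spurious measurements. Hoerger, Kurniawati and Elfes [1] asked what should count as weak non-linearity for such systems. They proposed SNM, a total variation distance $\Psi$ between a model and its linearization, and bounded the value lost by planning with the linearization. With discount factor $\gamma$, their bound is informative only when $\Psi$ is of order $1-\gamma$ or smaller. The values in their experiments range from about $0.17$ to $0.89$. Does anything of the linear model survive at such distances?

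This paper shows that a strong structural property survives for all $\Psi<1$. Start the exact filter from many priors and give all copies the same actions and observations. The posteriors may never merge, but they become approximate linear combinations of a few of them. We call the number needed the *belief rank*. Rank one means that the filter forgets. Rank $r$ means that the distant past affects the belief through $r-1$ real numbers.

Our results are as follows.

- For every observable, noise-controllable linear-Gaussian model, $\Psi<1$ implies bounded belief rank. The bound and the exponential rate depend only on that model and on $\Psi$ (Theorem 6).
- With non-degenerate motion noise and an accurate enough full-state linearized sensor, the worst-case rank is exactly $\lfloor1/(1-\Psi)\rfloor$, away from the jumps of this function (Theorems 6 and 9).
- The measure behind these bounds determines the belief rank of every finite POMDP (Theorem 5).
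- For finite cell models, a fixed linearization as above and fixed $\Psi<1$, near-optimal planning takes quasi-polynomial time (Theorem 8). There is a matching conditional lower bound (Theorem 10).

The linearization serves here as a certificate about the true beliefs. We do not claim that the policy of the linearized model is good when $\Psi$ is large.

## II. Background and Related Work

### A. Background

The state, action and observation spaces $S,A,O$ of a POMDP $P$ are standard Borel spaces. At step $t$ the robot perceives $o_t\sim Z(s_t,\cdot)$, chooses $a_t$, earns $R(s_t,a_t)\in[0,1]$, and moves to $s_{t+1}\sim T(s_t,a_t,\cdot)$. It maximizes the expected total reward over $N$ steps from an initial belief $b_0$.

A conditional plan $\sigma$ of length $L$ chooses each action as a measurable function of the observations so far. It generates a history $h=(o_0,a_0,\dots,o_{L-1},a_{L-1})$. From a prior $b$, we write $P_b^\sigma(dh,ds')$ for the law of $(h,s_L)$, $\mathbb E_b^\sigma$ for expectation, and $b^h$ for the posterior of $s_L$. A subscript $s$ stands for the point prior $\delta_s$.

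The total variation norm of a signed measure is $\|\cdot\|$, and $\operatorname{dist}$ is distance in this norm. For probability measures, $D_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$, and their common part $\mu\wedge\nu$ has mass $1-D_{TV}(\mu,\nu)$.

The SNM [1] between $P$ and a model $\widehat P$ with kernels $\widehat T,\widehat Z$ is $\Psi=\Psi_T+\Psi_Z$, where

$$\Psi_T=\sup_{s\in S,\,a\in A}D_{TV}\big(T(s,a,\cdot),\widehat T(s,a,\cdot)\big),\qquad \Psi_Z=\sup_{s\in S}D_{TV}\big(Z(s,\cdot),\widehat Z(s,\cdot)\big).$$

We also use $p=(1-\Psi_T)(1-\Psi_Z)$, which satisfies $p\ge1-\Psi$.

### B. Related Work on the Structure of Beliefs

A filter can forget because its dynamics mix [3], [4] or because its observations are informative [5], [6]. Ergodicity of the hidden state alone is not enough [7].

Golowich, Moitra and Rohatgi [8] turned exponential forgetting into quasi-polynomial planning. They assume that the sensor is $\alpha$-observable, meaning $\|bZ-b'Z\|\ge\alpha\|b-b'\|$ for all beliefs. Dobson, Jog and Shiu [9] give quasi-polynomial planners under a decodability condition. A bound on SNM does not imply $\alpha$-observability. Moreover, forgetting can fail when $\Psi>1/2$, so an argument through forgetting cannot cover our range.

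Low-dimensional belief representations have long been used in robotics [10], and small covers of the belief space make point-based planning efficient [11]. Our planner follows [11]. The new part is the proof that a suitable cover exists.

Exterior products were applied to filter stability in [3]. Determinantal potentials also show that finite-dimensional quantum trajectories approach so-called dark subspaces [12], [13], which is the closest analogue of our rank collapse that we know. Our potential comes from Lewis's change of density [14]. It gives an explicit rank and rate that do not depend on the state space. The measure in Definition 2 is a variant of Le Cam's deficiency [15].

## III. Belief Rank

**Definition 1.** The *belief rank* $r^*(P)$ is the least $r$ such that, for every finite family of priors $b_1,\dots,b_J$,

$$\lim_{L\to\infty}\ \sup_\sigma\ \inf_{(E_h)}\ \max_j\ \mathbb E^\sigma_{b_j}\operatorname{dist}(b_j^h,E_h)=0 .$$

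Here $\sigma$ has length $L$, and $(E_h)$ measurably assigns to each history a linear space of signed measures of dimension at most $r$. If there is no such $r$, the rank is infinite.

We control the rank by asking how well the posterior can be imitated by someone who knows the history but not the starting state.

**Definition 2.** The *$m$-step predictability* of $P$ is

$$\kappa_m(P)=\inf_\sigma\ \sup_K\ \inf_{s}\ \Big[1-D_{TV}\big(P_s^\sigma(dh,ds'),\ P_s^\sigma(dh)K(h,ds')\big)\Big],$$

where $\sigma$ has length $m$ and $K$ ranges over probability kernels from histories to states.

The bracket equals the expected mass of $\delta_s^h\wedge K(h,\cdot)$. We want to show that any positive predictability forces the posteriors into a small space.

**Theorem 3.** *Suppose $\kappa_m(P)\ge\kappa>0$. Let $k>1/\kappa$ be an integer, and put*

$$\eta=\tfrac18\big(\sqrt\kappa-1/\sqrt k\big)^2 .$$

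*For any priors $b_1,\dots,b_J$ and any plan $\sigma$ of length $L$, there are spaces $E_h$, each spanned by at most $k-1$ of the posteriors $b_j^h$, such that*

$$\mathbb E_b^\sigma\operatorname{dist}(b^h,E_h)\le 2J^{3/2}(1-\eta)^{\lfloor L/m\rfloor}\tag{1}$$

*for every mixture $b$ of the priors. In particular, $r^*(P)\le\lfloor1/\kappa\rfloor$.*

To prove Theorem 3, we first quantify the linear independence of $k$ signed measures. Collect them in an $\mathbb R^k$-valued measure $f$. Let $\|f\|$ be its total variation with respect to the Euclidean norm, and define

$$\Phi(f)=\inf_{|\det U|=1}\|Uf\|,$$

where $U$ ranges over real $k\times k$ matrices.

A plan acts linearly on $f$. We disintegrate the result over histories:

$$\int f(ds)\,P^\sigma_s(dh,ds')=\nu(dh)\,f^h(ds').$$

Here $\nu$ is any finite measure that dominates the history law started from the variation measure of $f$. Since $\Phi$ is positively homogeneous, $\int\Phi(f^h)\,d\nu$ does not depend on the choice of $\nu$. We need the following lemma.

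**Lemma 4.** *Every plan satisfies $\int\Phi(f^h)\,d\nu\le\Phi(f)$. Under the assumptions of Theorem 3, every plan of length $m$ satisfies*

$$\int\Phi(f^h)\,d\nu\le(1-\eta)\,\Phi(f).$$

The proof is in Appendix A. Given the past, each block of $m$ steps of a longer plan is itself a plan. Applying the lemma block by block gives, for length $L$,

$$\int\Phi(f^h)\,d\nu\le(1-\eta)^{\lfloor L/m\rfloor}\,\Phi(f).\tag{2}$$

We now construct $E_h$. Assume $J\ge k$, since otherwise the span of all the posteriors will do. Let $\nu$ be the sum of the history laws of the priors. Let $f_j^h$ be the unnormalized posterior, that is, $b_j^h$ multiplied by the density of the $j$-th history law with respect to $\nu$.

For each $h$, choose $j_1,\dots,j_k$ greedily, so that $f^h_{j_i}$ is farthest from the span of the earlier choices. Call these distances $d_1(h)\ge\dots\ge d_k(h)$, and let $E_h$ be the span of the first $k-1$ choices. Every $f_j^h$, and hence every mixture of them, is within $d_k(h)$ of $E_h$. The left side of (1) is therefore at most $\int d_k\,d\nu$.

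Fix $h$. By the Hahn–Banach theorem there are functions $\phi_1,\dots,\phi_k$ with $|\phi_i|\le1$ such that $\int\phi_i\,df^h_{j_i}=d_i$ and $\int\phi_i\,df^h_{j_{i'}}=0$ for $i'<i$. Let $Y$ be the $J\times k$ matrix with entries $Y_{ji}=\int\phi_i\,df_j^h$. It has a triangular $k\times k$ submatrix with diagonal $d_1,\dots,d_k$ whenever $d_k>0$. The Cauchy–Binet formula gives

$$\det(Y^\top Y)\ge d_k^{2k}.$$

Let $\mathbf f^h=(f_1^h,\dots,f_J^h)^\top$, and let $G$ be a $k\times J$ matrix of independent standard Gaussians. Each column of $UGY$ has length at most $\|UG\mathbf f^h\|$. By Hadamard's inequality,

$$\Phi(G\mathbf f^h)\ge|\det(GY)|^{1/k}.$$

The variable $|\det(GY)|$ has the law of $\sqrt{\det(Y^\top Y)}\,\chi_1\cdots\chi_k$, where $\chi_i$ is a chi variable with $i$ degrees of freedom. Jensen's inequality gives $\mathbb E(\chi_1\cdots\chi_k)^{1/k}\ge\exp(\mathbb E\log\chi_1)>1/2$. Hence

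$$d_k(h)\le2\,\mathbb E_G\,\Phi(G\mathbf f^h).$$

Finally, apply (2) to $f=G\,(b_1,\dots,b_J)^\top$ and average over $G$. Since $\mathbb E_G\Phi(f)\le\mathbb E_G\|f\|\le J\sqrt k\le J^{3/2}$, we obtain (1). $\square$

For finite models the condition in Theorem 3 is also necessary. As a consequence, long-run predictability can only take the values $1,\frac12,\frac13,\dots$

**Theorem 5.** *If $S$, $A$ and $O$ are finite, then*

$$\lim_{m\to\infty}\kappa_m(P)=\sup_m\kappa_m(P)=\frac1{r^*(P)}.$$

Let $r=r^*(P)\le|S|$. Theorem 3 gives $\kappa_m\le1/r$ for every $m$. For the other direction we use Lewis's argument [14] to show that every space $E$ of dimension $r'$, with $1\le r'\le r$, admits a probability measure $K$ such that

$$|e|\le r\|e\|\,K\quad\text{for all }e\in E.\tag{3}$$

Let $f$ list a basis of $E$. The map $U\mapsto\|Uf\|$ is a norm, so the infimum defining $\Phi(f)$ is attained. After a change of basis, $\|f\|=\Phi(f)=1$. Write $f=\theta K$, with $K$ a probability measure and $|\theta|=1$. Differentiating $\int|e^{tH}\theta|\,dK$ at $t=0$ for traceless symmetric $H$ gives

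$$\int\theta\theta^\top dK=I/r'.\tag{4}$$

For $e=\langle x,f\rangle$ with $x\neq0$, we have $|e|\le|x|K$ and $\|e\|\ge\int\langle x,\theta\rangle^2dK/|x|=|x|/r'$. This proves (3).

Suppose a belief $b$ is at distance $d$ from $e\in E$. By (3), $|e|\wedge K$ has mass at least $\min\{\|e\|,1/r\}\ge1/r-d$. Thus $b\wedge K$ has mass at least $1/r-2d$. Apply this to the spaces $E_h$ that Definition 1 provides for the point priors, enlarging any zero space to a line. Taking expectations gives $\liminf_m\kappa_m\ge1/r$. $\square$

## IV. Bounding the Belief Rank with SNM

Predictability is defined through all plans, whereas SNM only compares one-step kernels. We now show that SNM bounds it.

Let $S\subseteq\mathbb R^n$ and $O\subseteq\mathbb R^l$, and let $\widehat P$ be the linear-Gaussian model

$$s_{t+1}=Fs_t+Ba_t+v_t,\qquad o_t=Cs_t+w_t,$$

with independent errors $v_t\sim N(0,\Sigma_v)$ and $w_t\sim N(0,\Sigma_w)$, where $\Sigma_w\succ0$. We assume that $(F,C)$ is observable. We also assume that the model is noise-controllable, meaning that $(F,\Sigma_v^{1/2})$ is controllable.

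In this model, the law of $s_m$ given $s_0$ and the history is Gaussian. Its mean is $\Lambda_ms_0$ plus a linear function of the history, and we call its covariance $\Pi_m$. Let $\mathcal I_m$ be the Fisher information of $o_0,\dots,o_{m-1}$ about $s_0$. Whenever $\Pi_m$ and $\mathcal I_m$ are invertible, which holds for all $m\ge n$, define

$$\beta_m=\operatorname{tr}\big(\Pi_m^{-1}\Lambda_m\mathcal I_m^{-1}\Lambda_m^\top\big).$$

Both $\Pi_m$ and $\mathcal I_m$ are non-decreasing. Under our assumptions the Kalman filter started from zero covariance is stable [16], so $\Lambda_m\to0$. Hence $\beta_m\to0$.

If $C$ is injective and $\Sigma_v\succ0$, we may take $m=1$. We then write

$$\delta=\sqrt{\frac{\beta_1}{2\pi}},\qquad \beta_1=\operatorname{tr}\big(\Sigma_v^{-1}F(C^\top\Sigma_w^{-1}C)^{-1}F^\top\big).$$

Thus $\delta$ is small when the sensing error is small compared with the motion error.

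**Theorem 6.** *Let $\widehat P$ be as above, and let $P$ have arbitrary measurable kernels.*

*(a) If $\Psi_T<1$ and $\Psi_Z<1$, then $r^*(P)\le(3/p^{2n})^{2+4\beta_n}$.*

*(b) There is $\Psi_0>0$, depending only on $\widehat P$, such that $\Psi\le\Psi_0$ implies $r^*(P)=1$.*

*(c) If $C$ is injective, $\Sigma_v\succ0$ and $p>\delta$, then $r^*(P)\le\lfloor1/(p-\delta)\rfloor$. In particular, if $\Psi+\delta<1$, then*

$$r^*(P)\le\Big\lfloor\frac1{1-\Psi-\delta}\Big\rfloor .$$

*In each case (1) holds for spaces whose dimension is at most the stated bound, with $m$ and $\eta$ depending only on $\widehat P$ and $p$.*

The theorem rests on the next lemma, which is proved in Appendix B.

**Lemma 7.** *(i) For any approximating model $\widehat P$, we have $\kappa_1(P)\ge p-(1-\kappa_1(\widehat P))$. For a linear-Gaussian model with $C$ injective and $\Sigma_v\succ0$, we have $1-\kappa_1(\widehat P)\le\delta$.*

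*(ii) For a linear-Gaussian model and every $m$ for which $\beta_m$ is defined,*

$$\kappa_m(P)\ge\max\Big\{p^{2m}-\sqrt{\beta_m/(2\pi)},\ \ \big(p^{2m}/3\big)^{2+4\beta_m}\Big\}.$$

Parts (a) and (c) follow from Theorem 3 together with (ii) and (i), respectively. For (b), choose $m$ with $\sqrt{\beta_m/(2\pi)}<1/4$ and put $\Psi_0=1/(8m)$. Then $p^{2m}\ge1-2m\Psi\ge3/4$, so $\kappa_m(P)>1/2$ and Theorem 3 applies with $k=2$. $\square$

As an example, suppose $\delta\le0.02$. Let collisions alter up to 40% of the motion outcomes from each state, and let up to 40% of the readings be replaced by arbitrary state-dependent outliers. Then $p-\delta\ge0.34$. The belief rank is at most two, whatever the size and geometry of the map.

The first statement of Lemma 7(i) also covers linearizations that change from state to state. In addition, the supremum in SNM can be relaxed to an expectation. In the linear-Gaussian case of (i), let $p(s)$ be a measurable lower bound on the value of $p$ computed at the single state $s$. The proof of (i) is pointwise in $s$. Applying it to the last step of a block and using the convexity of $D_{TV}$ gives

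$$\kappa_m(P)\ge\inf_{\sigma,s}\ \mathbb E_s^\sigma\big[(p(s_{m-1})-\delta)_+\big].$$

The local SNM may therefore reach one near obstacles, as long as this infimum is positive.

## V. Rank-Planner: An Application of Belief Rank for Planning

A statement about running time needs a finite input. We call $P$ a *cell model* if $A$ is finite and $S$ and $O$ are divided into finitely many cells such that:

- $T$, $Z$ and $R$ depend on the current state only through its cell;
- given the cell of an observation, its position in that cell has a fixed distribution.

A cell model is equivalent to the finite POMDP on its cells. That POMDP has at least the same predictability. Indeed, average $K$ over the positions of the observations within their cells, and note that mapping to cells cannot increase $D_{TV}$. For cell models, $|S|$ and $|O|$ count cells.

**Theorem 8.** *Given a finite POMDP, parameters $m,\kappa$ with $\kappa_m(P)\ge\kappa>0$, and $\varepsilon\in(0,1)$, Algorithm 1 computes an $\varepsilon$-optimal $N$-step policy and estimates the optimal value within $\varepsilon$. It uses*

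$$(2|A||O|)^{O\left(\frac m\kappa\log\frac{2|S|N}{\varepsilon}\right)}$$

*arithmetic operations.*

*Consequently, put $D=2|S||A||O|N/\varepsilon$, and fix a linear model as in Section IV and a bound $\Psi<1$. Cell models within SNM $\Psi$ of that model can be solved in $D^{O(\log D)}$ operations, where the constant depends on the linear model and $\Psi$. In the setting of Theorem 6(c) with $\Psi+\delta<1$, the bound is $D^{O(\log D/(1-\Psi-\delta))}$ with an absolute constant.*

For fixed $|A|$, $|O|$, $m$ and $\kappa$, the first bound is polynomial in $|S|$, $N$ and $1/\varepsilon$. The algorithm uses the parameters

$$k=\lceil4/\kappa\rceil,\qquad \xi=\frac{\varepsilon}{8N^2},\qquad L=m\Big\lceil\frac{32}\kappa\log\frac{2|S|^{3/2}}\xi\Big\rceil .$$

> **Algorithm 1: Rank-Planner**
>
> 1. For each history $h$ of length $L$, compute the unnormalized posteriors of all point priors. Select $E_h$ greedily as in Section III.
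> 2. In a Euclidean orthonormal basis of $E_h$, list all vectors whose coordinates are multiples of $\xi/|S|$ in $[-2,2]$. Replace each by a nearest belief in $\|\cdot\|$.
> 3. Let $\mathcal N$ consist of all these beliefs and $b_0$. Let $\operatorname{rd}(b)$ be a point of $\mathcal N$ nearest to $b$.
> 4. Divide the horizon into blocks of $L$ steps, the last possibly shorter. Working backwards, compute $\widetilde V_i(b)$ for $b\in\mathcal N$ by exhaustive belief-tree search over block $i$. Use leaf values $\widetilde V_{i+1}(\operatorname{rd}(b^h))$, or zero after the last block.
> 5. Starting with $b=b_0$, execute the maximizing plan of each block and then replace $b$ by $\operatorname{rd}(b^h)$. Act arbitrarily after a history that is impossible under $b$.

To prove Theorem 8, note that the unnormalized posteriors in step 1 are the rows of

$$\prod_{t=0}^{L-1}\operatorname{diag}\big(Z(\cdot,o_t)\big)\,T(\cdot,a_t,\cdot).$$

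So $E_h$ does not depend on the plan that produced $h$. Our choice of $k$ gives $\eta\ge\kappa/32$. By (1), $\mathbb E_b^\sigma\operatorname{dist}(b^h,E_h)\le\xi$ for every belief $b$ and every plan of length $L$.

A point of $E_h$ nearest to $b^h$ has norm at most two, so it is within $\xi$ of a vector listed in step 2. Replacing that vector by a nearest belief at most doubles its distance from $b^h$. Therefore

$$\mathbb E_b^\sigma\|b^h-\operatorname{rd}(b^h)\|\le4\xi.\tag{5}$$

The value of any fixed conditional plan is $N$-Lipschitz in the belief. So is the optimal value $V_i^*$ from the start of block $i$. By (5),

$$\max_{\mathcal N}|\widetilde V_i-V_i^*|\le\max_{\mathcal N}|\widetilde V_{i+1}-V_{i+1}^*|+4N\xi .$$

Summing over the blocks gives $|\widetilde V_0(b_0)-V_0^*(b_0)|\le\varepsilon/2$.

Let $W_i(b)$ be the true value at $b$ of the plan that step 5 executes from block $i$ and $b\in\mathcal N$. After history $h$, this plan continues with the plan stored for $\operatorname{rd}(b^h)$, while the true belief is $b^h$. The same Lipschitz bound shows that $\max_{\mathcal N}|W_i-\widetilde V_i|$ also grows by at most $4N\xi$ per block. Hence $W_0(b_0)\ge V_0^*(b_0)-\varepsilon$.

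Finally, $|\mathcal N|\le1+(|A||O|)^L(5|S|/\xi)^k$. All distance computations are linear programs, and the total work is polynomial in this bound, $|S|$ and $N$. The statements about SNM follow from Lemma 7. $\square$

## VI. Tightness Results

Both lower bounds hide a finite controlled Markov chain in the fine detail of the state.

Let $\widehat P$ be linear-Gaussian with $\Sigma_v,\Sigma_w\succ0$. Let $Q(i,a,\cdot)$ be a transition kernel on a finite set of *labels*, and let $\rho$ be a positive probability vector on that set. Tile $\mathbb R^n$ by small cubes. Cut each cube into one slab per label, with volume fractions $\rho_i$.

From a state with label $i$ in the cube centred at $c$, the model $P$ does the following:

- it draws the observation from $\widehat Z(c,\cdot)$;
- it draws the next cube according to $\widehat T(c,a,\cdot)$;
- it independently draws the next label from $Q(i,a,\cdot)$;
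- it places the next state uniformly in the resulting slab.

If $Q(i,a,\cdot)$ were replaced by $\rho$, the transition would be a histogram of $\widehat T(c,a,\cdot)$. The Gaussian covariances are fixed, so the errors from centring and from taking histograms vanish uniformly as the cubes shrink. Thus

$$\Psi(P,\widehat P)\le\max_{i,a}D_{TV}\big(Q(i,a,\cdot),\rho\big)+o(1).\tag{6}$$

### A. Tightness of the Rank

**Theorem 9.** *Let $\widehat P$ be linear-Gaussian with $\Sigma_v,\Sigma_w\succ0$. If $\Psi>1-1/r$, then some POMDP within SNM $\Psi$ of $\widehat P$ has belief rank at least $r$.*

*Consequently, suppose that $C$ is injective, that $\Psi\in(0,1)$ and $1/(1-\Psi)$ is not an integer, and that $\delta$ is small enough in terms of $\Psi$. Then the largest belief rank within SNM $\Psi$ of $\widehat P$ is exactly $\lfloor1/(1-\Psi)\rfloor$.*

Take $r$ labels that never change, and let $\rho$ be uniform. By (6), the SNM is at most $1-1/r+o(1)$. Let $b_i$ be uniform on slab $i$ of one fixed cube. These priors have the same history law, and $b_i^h$ is concentrated on the states with label $i$.

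Given a space $E$ of dimension less than $r$, some non-zero function of the label integrates to zero against all of $E$. Scale it to have maximum absolute value one, attained at label $i$. Then $\operatorname{dist}(b_i^h,E)\ge1$. The expected distances in Definition 1 therefore sum to at least one for every $L$, which proves the first statement. The second follows from Theorem 6(c). $\square$

In particular, in the setting of Theorem 6(c), the filter always forgets when $\Psi<1/2-\delta$, and it can remember forever when $\Psi>1/2$.

### B. Tightness of the Running Time

The Exponential Time Hypothesis (ETH) [17] states that, for some $c_0>0$, satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $O(2^{c_0v})$. The reduction below adapts the one used for observable POMDPs in [8].

**Theorem 10.** *Assume ETH, and let $\widehat P$ be the scalar model with $F=B=0$ and $C=\Sigma_v=\Sigma_w=1$, for which $\delta=0$. There is an absolute constant $c>0$ with the following property. For every fixed $\Psi\in[3/4,1)$, no deterministic algorithm estimates the optimal value of cell models within SNM $\Psi$ of $\widehat P$, to accuracy $\varepsilon$, in time $D^{c\log D/(1-\Psi)}$.*

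Choose a rational $q$ with $1-\Psi<q\le2(1-\Psi)$. Given a formula with $v$ variables and $M=O(v^3)$ clauses, split the variables into $L=\lceil\sqrt{v/q}\rceil$ groups of size at most $\lceil\sqrt{qv}\rceil$. The action at step $t$ assigns values to group $t$.

A live label records a clause, the step number, and whether the clause has been satisfied. The initial clause is uniform. At each step the label moves to an absorbing dead label with probability $q$. The only reward is one unit at step $L$, paid if the label is live and its clause is satisfied.

Give the dead label weight $q$ in $\rho$. The maximum in (6) is then at most $1-q<\Psi$. Truncating the Gaussians and using rational histograms gives a cell model within SNM $\Psi$, with a number of intervals independent of the formula.

The observations are independent of the labels. The optimal value is thus $(1-q)^L$ times the largest satisfiable fraction of clauses, and accuracy $\varepsilon=(1-q)^L/(3M)$ decides satisfiability. Since $q\le1/2$, we have $\log D=O(\sqrt{qv})$ for large $v$, with an absolute constant. The supposed running time is $2^{O(cv)}$, which contradicts ETH for small $c$. $\square$

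For any fixed $\Psi>0$, the same construction with a fixed $q\in(1-\Psi,1)$ rules out time $D^{o(\log D)}$.

## VII. Summary and Future Work

This paper gives SNM a structural meaning at values far beyond the reach of value perturbation bounds. Relative to an observable, noise-controllable linear-Gaussian model, every $\Psi<1$ limits the long-term memory of the exact filter to a bounded number of parameters. With non-degenerate motion noise, and in the limit of accurate full-state sensing, the worst-case rank increases by one at each of $\Psi=\frac12,\frac23,\frac34,\dots$ For cell models, planning remains quasi-polynomial even after forgetting has failed.

Several questions remain. For coarse sensors our bounds on the rank can be very large, and we do not know the exact thresholds. Theorem 3 yields linear combinations of $r$ posteriors. A version with mixtures of $r$ distributions would connect it directly to multiple-hypothesis tracking. Finally, Rank-Planner enumerates histories and is meant as a complexity bound. We have not tested whether sampling the spaces $E_h$ gives a practical on-line solver.

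## Appendix

### A. Proof of Lemma 4

Replacing $f$ by $Uf$ with $|\det U|=1$ does not change $\Phi(f^h)$. It therefore suffices to prove both bounds with $\|f\|$ in place of $\Phi(f)$, and then take the infimum over $U$. By homogeneity, assume $\|f\|=1$.

Write $f=\theta\mu$, where $\mu$ is a probability measure and $\theta(s)$ is a unit vector. Let $\mathbb P$ be the law obtained by drawing $s\sim\mu$ and then $(h,s')\sim P_s^\sigma$. Put $\bar\theta=\mathbb E[\theta\mid h,s']$. Taking $\nu$ to be the law of $h$, we have

$$\Phi(f^h)=\inf_{|\det U|=1}\mathbb E\big[\,|U\bar\theta|\ \big|\ h\big].$$

Define $\zeta$ by $\mathbb E\,\Phi(f^h)=1-\zeta$. The choice $U=I$ gives $1-\zeta\le\mathbb E|\bar\theta|\le1$, which proves the first claim. For the second claim we must show that $\zeta\ge\eta$.

*Step 1: the history and the final state nearly determine $\theta$.* Let $g(h,s')=\bar\theta/|\bar\theta|$, with an arbitrary unit vector where $\bar\theta=0$. Then $\mathbb E\langle g,\theta\rangle=\mathbb E|\bar\theta|\ge1-\zeta$. Since $1-x^2\le2(1-x)$,

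$$\mathbb E\big[1-\langle g,\theta\rangle^2\big]\le2\zeta.\tag{7}$$

*Step 2: the history alone leaves $\theta$ nearly isotropic.* Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $M_h=\mathbb E[\theta\theta^\top\mid h]$. They are non-negative and sum to one. Jensen's inequality and the inequality of arithmetic and geometric means give

$$\begin{aligned}\Phi(f^h)&\le\inf_{|\det U|=1}\sqrt{\operatorname{tr}(UM_hU^\top)}=\prod_i(k\lambda_i)^{1/(2k)}\\&\le\sum_i\sqrt{\lambda_i/k}=1-\frac12\sum_i\big(\sqrt{\lambda_i}-k^{-1/2}\big)^2 .\end{aligned}$$

Taking expectations, and then using the triangle inequality in $L^2$, we get

$$\mathbb E\big(\sqrt{\lambda_1}-k^{-1/2}\big)^2\le2\zeta,\qquad \sqrt{\mathbb E\lambda_1}\le k^{-1/2}+\sqrt{2\zeta}.\tag{8}$$

*Step 3: predictability lets us guess $\theta$ from the history.* Fix $0<\kappa'<\kappa$. Choose $K$ so that the bracket in Definition 2 is at least $\kappa'$ for all $s$. Let $\mathbb Q$ give $(s,h)$ the same law as $\mathbb P$ does, but draw $s'$ from $K(h,\cdot)$. The measure $\mathbb P\wedge\mathbb Q$ has mass at least $\kappa'$. By (7),

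$$\mathbb E_{\mathbb Q}\langle g,\theta\rangle^2\ge\int\langle g,\theta\rangle^2\,d(\mathbb P\wedge\mathbb Q)\ge\kappa'-2\zeta .$$

Under $\mathbb Q$, the states $s$ and $s'$ are independent given $h$. Hence the left side equals $\mathbb E_{\mathbb Q}[g^\top M_hg]$, which is at most $\mathbb E\lambda_1$. Together with (8), this gives

$$\sqrt{\kappa'}\le\sqrt{\mathbb E\lambda_1}+\sqrt{2\zeta}\le k^{-1/2}+2\sqrt{2\zeta}.$$

Letting $\kappa'\uparrow\kappa$ yields $\zeta\ge\eta$. $\square$

### B. Proof of Lemma 7

We may use kernels $K$ that put mass outside $S$, because moving that mass into $S$ cannot reduce the common part with a true posterior.

*The general statement in (i).* Fix a one-step plan $a=\sigma(o)$, a kernel $K$ and a state $s$. The bracket in Definition 2 is

$$\int Z(s,do)\,\big[1-D_{TV}\big(T(s,a,\cdot),K(h,\cdot)\big)\big].$$

The integrand is non-negative, so replacing $Z$ by $Z\wedge\widehat Z$ gives a lower bound. This measure has mass at least $1-\Psi_Z$. By the triangle inequality, the bracket is at least

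$$(1-\Psi_Z)(1-\Psi_T)-\int\widehat Z(s,do)\,D_{TV}\big(\widehat T(s,a,\cdot),K(h,\cdot)\big).$$

Optimizing over $K$ proves the statement.

*A predictor for the linear model.* Fix a plan of length $m$ and a start $s$. Write $\widehat{\mathbb P}$ and $\widehat{\mathbb E}$ for probability and expectation in $\widehat P$. Subtracting the known effect of the actions turns the history into the observations of the system with zero input, and this operation is invertible. Let $\hat s(h)$ be the generalized least-squares estimate of $s$. Under every plan, $s-\hat s\sim N(0,\mathcal I_m^{-1})$.

Let $K(h,\cdot)$ be the Gaussian conditional law of $s_m$, with $\hat s(h)$ substituted for $s$. The logarithm of the density of the actual conditional law in $\wideh P$ with respect to $K(h,\cdot)$ is

$$\ell=\tfrac12|x|^2+\langle x,z\rangle,\qquad x=\Pi_m^{-1/2}\Lambda_m(s-\hat s).$$

Here $z$ is standard Gaussian and independent of $h$, while $x$ is centred Gaussian with $\widehat{\mathbb E}|x|^2=\beta_m$. Given $h$, the total variation distance between the two laws is

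$$\widehat{\mathbb E}\big[(1-e^{-\ell})_+\mid h\big]\le|x|/\sqrt{2\pi}.$$

Its expectation is at most $\sqrt{\beta_m/(2\pi)}$. With $m=1$, this completes (i).

*Transfer to the true model.* Compose the sub-probability kernels $Z\wedge\widehat Z$ and $T\wedge\widehat T$ along the plan. This gives a measure on $(h,s_m)$ of mass at least $p^m$, dominated by both the true law and the linear law. Let $\omega\in[0,1]$ be its density with respect to the linear law, and put $\bar\omega=\widehat{\mathbb E}[\omega\mid h]$.

The two measures compared in Definition 2 dominate the measures with densities $\omega$ and $\bar\omega e^{-\ell}$, respectively. The bracket is therefore at least

$$\widehat{\mathbb E}\min\{\omega,\bar\omega e^{-\ell}\}\ge\widehat{\mathbb E}\big[\omega\bar\omega\min\{1,e^{-\ell}\}\big].\tag{9}$$

Also, $\widehat{\mathbb E}[\omega\bar\omega]=\widehat{\mathbb E}\bar\omega^2\ge p^{2m}$. So (9) is at least $p^{2m}-\widehat{\mathbb E}(1-e^{-\ell})_+$, which gives the first bound in (ii).

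For the second bound, assume $p>0$ and put $u=1/(1+4\beta_m)$. Diagonalize the covariance of $x$, and use $\prod_i(1-y_i)\ge1-\sum_iy_i$ for $y_i\in[0,1]$. This gives

$$\widehat{\mathbb E}e^{u\ell}=\widehat{\mathbb E}e^{(u+u^2)|x|^2/2}\le(1-2u\beta_m)^{-1/2}\le\sqrt2 .$$

Choose $t>0$ with $e^{-ut}=p^{2m}/3$. Markov's inequality gives $\widehat{\mathbb P}(\ell>t)\le\sqrt2\,p^{2m}/3$. Hence (9) is at least

$$e^{-t}\big(p^{2m}-\widehat{\mathbb P}(\ell>t)\big)\ge e^{-t}\,p^{2m}/3=\big(p^{2m}/3\big)^{2+4\beta_m}.\qquad\square$$
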